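\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Giant Cliques in Undirected Reputation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
D. Avis, K. Iwama and D. Paku introduced PageRank games on \emph{undirected} graphs, in which an edge can be dropped by either endpoint but needs the consent of both to be created. They suggested that such networks converge towards complete subgraphs. We prove a sharp form of this. Let the jump probability $\alpha$ be fixed and let the jump distribution be uniform. Then every Nash equilibrium of their \emph{add-delete-model} on $n$ vertices has a clique that misses at most $(1+o(1))\sqrt{(1-\alpha)n/\alpha}$ vertices, and its vertices can be partitioned into $\log_2\log_2 n+O(1)$ cliques. Both bounds are tight. The first is attained by connected graphs, which answers their question of whether a connected equilibrium can be incomplete. If random pairs of players revise their edge one pair at a time, then from \emph{any} initial graph, with high probability, a clique of this size forms within $O(n^2\log n)$ steps and is never broken. If the players also make rare mistakes, then for large $n$ the complete graph is the only stochastically stable network. We also determine the asymptotic number of vertices that can lie outside the largest clique of a graph with no profitable edge addition when the jump distribution has ratio at most $n/\ln^{11}n$ between its entries.
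\end{abstract}

\section{Introduction}

The PageRank of Brin and Page \cite{brin} is the stationary distribution of a random walk which, at each step, jumps with probability $\alpha$ to a vertex drawn from a distribution $\bm q$. Hopcroft and Sheldon \cite{hs} made it the payoff in a game whose players are the vertices of a directed graph, each choosing her own outlinks. Avis, Iwama and Paku \cite{aip} carried the game over to undirected graphs, such as friendship networks. In their add-delete-model a player may discard any of her edges, and may create one new edge if its other endpoint benefits too.

A new edge is a mixed blessing. It brings the walk in from a new neighbour, but it also gives the walk a new way to leave. The balance depends on the whole graph, and an edge that is profitable now may be dropped later because of changes elsewhere. In this paper we show that these incentives nevertheless force a rigid global structure.

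{\bf Motivation.}
The stated aim of \cite{aip} was to understand the evolution of undirected networks and the shape of their equilibria. Besides algorithms for recognizing equilibria, that paper has two structural results for the add-delete-model. A connected graph which is an equilibrium for \emph{all} $\alpha$ is complete. Also, for uniform $\bm q$, two non-neighbours exchanged by an automorphism both gain from an edge. The authors read this as a sign of convergence towards complete subgraphs. However, the first result is proved by letting $\alpha\to0$ on a fixed graph, and the second needs exact symmetry. Neither says anything about a large irregular network at, say, $\alpha=0.15$. Can it be sparse and in equilibrium? Can it settle into many small dense communities, as real social networks appear to do? Or must a connected equilibrium be complete? The last question is asked explicitly in \cite{aip}.

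For uniform $\bm q$ all three answers are negative, and two disjoint cliques show why. Let their sizes be $a\ll n$, put $\beta=1-\alpha$, and scale PageRank to have average $1$. A member of the small clique who links to the large one gains about $\beta/n$ from the new edge and loses about $\beta^2/(\alpha a^2)$ in walks that no longer return. So she refuses when $a$ is below $\sqrt{\beta n/\alpha}$. We prove that no arrangement of edges allows asymptotically more players than this to stay out of one giant clique. For $\alpha=0.15$ and large $n$, all but $2.39\sqrt n$ players are pairwise adjacent.

{\bf Outline of the paper.}
Throughout, $\alpha\in(0,1)$ is fixed and $\bm q$ is positive. Put
\begin{equation}\label{m}
\Lambda=\frac{\max_v q_v}{\min_v q_v},\qquad m=\sqrt{\frac{\Lambda(1-\alpha)n}{\alpha}}.
\end{equation}
Section \ref{prelim} contains the definitions. In Section \ref{edge} we give conditions under which a player wants an edge. They rest on a \emph{square law}: if $u$ refuses $v$, then the PageRank per edge of $v$ is at most a constant times the square of that of $u$.

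In Section \ref{evolution} we study the process in which random pairs meet and revise the edge between them, one edge at a time. For $\Lambda\le n/\ln^{11}n$ and any initial graph, after $8n^2\ln n$ steps there is with high probability a clique on $n-(1+o(1))m$ vertices (Theorem \ref{dyn}). This holds even if an adversary decides every pair in which some endpoint does not gain from the edge. For uniform $\bm q$ the clique lasts forever, and for large $n$ rare mistakes select the complete graph (Theorem \ref{noise}).

In Section \ref{equilibria} we turn to Nash equilibria of the add-delete-model, where many edges may be deleted at once. They satisfy the same clique bound. For uniform $\bm q$ each of them splits into $\log_2\log_2n+O(1)$ cliques of sizes $O(n),O(n^{1/2}),O(n^{1/4}),\dots$ (Theorem \ref{static}). Matching equilibria are constructed in Theorem \ref{tight}. In particular, for uniform $\bm q$ and $\alpha\le1/3$, the largest diameter of a connected equilibrium is $2\log_2\log_2n+O(1)$.

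{\bf Related work.}
For directed graphs, Hopcroft and Sheldon \cite{hs} characterized the $\alpha$-insensitive equilibria, and Chen et al.\ \cite{chen} showed that there are others. For undirected graphs, \cite{aip} gives connected incomplete graphs with no profitable addition, but these have profitable deletions.

Boldi, Furia and Vigna \cite{bfv} showed that a new undirected edge can lower the PageRank of an endpoint. Boldi, D'Ascenzo, Furia and Vigna \cite{bdfv} recently proved that it cannot lower both, and described which endpoint gains in terms of the PageRank flow along the edge. Our Lemma \ref{formula} is a calculation of the same kind, and we claim no novelty for it. Those papers concern a single edge and do not treat equilibria or dynamics. Network formation with other centralities and with edge costs is studied, for example, in \cite{ib,arieli}.

Pairwise stability is due to Jackson and Wolinsky \cite{jwo}. The random meeting process and its version with mistakes are due to Jackson and Watts \cite{jwa}, and we analyze the latter with the tree theorem of Young \cite{young}.

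\section{Preliminaries}\label{prelim}

\subsection{PageRank values}

Let $G=(V,E)$ be a simple undirected graph on $n$ vertices. We write $\Gamma(v)$ for the set of neighbours of $v$, $d_v=|\Gamma(v)|$ and $\beta=1-\alpha$. Constants in $O(\cdot)$ may depend on $\alpha$ and on other parameters declared fixed. We divide both $\bm q$ and the PageRank by $\min_vq_v$, which changes no player's preferences. Thus $w_v=q_v/\min_uq_u$ lies in $[1,\Lambda]$, and the PageRank $\bm\pi$ is the solution of
\begin{equation}\label{pr}
\pi_v=\alpha w_v+\beta\sum_{i\in\Gamma(v)}\frac{\pi_i}{d_i}.
\end{equation}
We use (\ref{pr}) for isolated vertices too, so that they get $\alpha w_v$.

The following vectors and matrices are indexed by the non-isolated vertices. Let $y_v=\pi_v/d_v$. Let $M=\alpha\,\mathrm{diag}(\bm d)+\beta L$, where $L$ is the Laplacian of $G$, and let $R=M^{-1}$. Then (\ref{pr}) reads $M\bm y=\alpha\bm w$. The matrix $R$ is symmetric, and $d_uR_{iu}\ge0$ is the expected number of visits to $u$ before the first jump for a walk started at $i$. Since $M\bm1=\alpha\bm d$,
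\begin{equation}\label{row}
\alpha\sum_iR_{ui}d_i=1 .
\end{equation}

The \emph{potential} $\phi_{iu}$ is the probability that a walk started at $i$ reaches $u$ before the first jump. So $\phi_{uu}=1$, and
\begin{equation}\label{phi}
\phi_{vu}=\frac{\beta}{d_v}\sum_{i\in\Gamma(v)}\phi_{iu}\le\beta\qquad(v\ne u).
\end{equation}
Let $\rho_u\in(0,\beta]$ be the average of $\phi_{iu}$ over $i\in\Gamma(u)$. A walk from $u$ returns before jumping with probability $\beta\rho_u$. This gives the formulas of \cite{hs}:
\begin{equation}\label{green}
d_uR_{iu}=\frac{\phi_{iu}}{1-\beta\rho_u},\qquad
\pi_u=\frac{\alpha\sum_iw_i\phi_{iu}}{1-\beta\rho_u}.
\end{equation}

Let $\bm h=\alpha R\bm 1$, which equals $\bm y$ when $\bm q$ is uniform. By (\ref{row}),
\begin{equation}\label{range}
1/n<h_u\le1,\qquad h_u\le y_u\le\Lambda h_u.
\end{equation}
A bar denotes an average over neighbours, so that $h_u=\alpha/d_u+\beta\bar h_u$. We measure sparseness by the Caro--Wei sum
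\[
\Psi=\sum_{v\in V}\frac1{d_v+1}\ \ge1 .
\]

\begin{lemma}\label{basic}
Every non-isolated vertex $u$ satisfies
\[
\rho_u\le\frac{\beta\bar h_u}{\alpha}\le\frac{h_u}{\alpha}
\qquad\text{and}\qquad h_u\le\frac{2\Psi}{d_u}.
\]
\end{lemma}
\begin{proof}
By (\ref{green}) we have $\phi_{iu}/d_u\le R_{iu}$ and $R_{uu}\ge1/d_u$. Hence
\[
\rho_u\le\sum_{i\ne u}R_{iu}\le\frac{h_u}\alpha-\frac1{d_u}=\frac{\beta\bar h_u}{\alpha}.
\]
As $L$ is positive semidefinite, $\sum_ih_i=\alpha\bm1^TR\bm1\le\sum_i1/d_i\le2\Psi$. Therefore $d_uh_u\le\alpha+2\beta\Psi\le2\Psi$.
\end{proof}

\subsection{Undirected PageRank games}

In the \emph{add-delete-model} \cite{aip}, a deviation of a player $x$ deletes a possibly empty set of her edges and adds at most one edge $xz$ to a non-neighbour $z$. It \emph{succeeds} if, compared with the original graph, it strictly increases $\pi_x$ and, when $xz$ is added, also strictly increases $\pi_z$. A \emph{Nash equilibrium} is a graph in which no deviation succeeds.

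For any pair $uv$, adjacent or not, we say that $u$ \emph{wants} $uv$ if $\pi_u$ is strictly larger in $G+uv$ than in $G-uv$. The pair is \emph{mutual} if both endpoints want it. A graph is \emph{saturated} if all its mutual pairs are edges. Every Nash equilibrium is saturated, and so is every pairwise stable graph in the sense of \cite{jwo}.

\section{Sufficient Conditions for Edge Addition}\label{edge}

In this section we compute the value of an edge to an endpoint and derive the square law. We then give three conditions, in terms of degrees, under which an edge is wanted.

\begin{lemma}\label{formula}
Let $u,v$ be non-adjacent and non-isolated in a graph $H$, and let primes refer to $H+uv$. Then
\begin{align}
(1-\beta\rho_u)(\pi'_u-\pi_u)&=(\beta-\phi_{vu})(y'_v-\rho_uy'_u)+\phi_{vu}(\beta-\rho_u)y'_u,\label{val1}\\
(1-\beta\rho'_u)(\pi'_u-\pi_u)&=(\beta-\phi'_{vu})(y_v-\rho'_uy_u)+\phi'_{vu}(\beta-\rho'_u)y_u.\label{val2}
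\end{align}
\end{lemma}
\begin{proof}
Let $\bm e_u,\bm e_v$ be unit vectors. For any vector $\bm f$,
\begin{equation}\label{update}
(M'-M)\bm f=(f_u-\beta f_v)\bm e_u+(f_v-\beta f_u)\bm e_v .
\end{equation}
From $M\bm y=M'\bm y'$ we get $\bm y-\bm y'=R(M'-M)\bm y'=R'(M'-M)\bm y$. Taking coordinate $u$ and using (\ref{green}),
\begin{align*}
(1-\beta\rho_u)\,d_u(y_u-y'_u)&=(y'_u-\beta y'_v)+\phi_{vu}(y'_v-\beta y'_u),\\
(1-\beta\rho'_u)\,d'_u(y_u-y'_u)&=(y_u-\beta y_v)+\phi'_{vu}(y_v-\beta y_u).
\end{align*}
Now substitute in $\pi'_u-\pi_u=y'_u-d_u(y_u-y'_u)=y_u-d'_u(y_u-y'_u)$.
\end{proof}

\begin{lemma}[Square law]\label{square}
Suppose that $u$ does not want $uv$. Then neither $u$ nor $v$ is isolated in $H=G-uv$, and with all quantities taken in $H$,
\[
\text{(a)}\quad y_v\le\min\Big\{\beta y_u,\ \frac{y_u^2}{\alpha}\Big\},\qquad\quad
\text{(b)}\quad\rho_uy_u>\max\Big\{\frac1n,\ \frac{\alpha}{d_v+1}\Big\}.
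\]
\end{lemma}
\begin{proof}
An isolated vertex wants every edge, by (\ref{pr}). If $v$ is isolated and $u$ is not, then adding $uv$ leaves the other potentials $\phi_{iu}$ unchanged and makes $\phi_{vu}=\beta\ge\rho_u$. So $\pi_u$ increases by (\ref{green}). Thus Lemma \ref{formula} applies.

Since $v$ has a neighbour other than $u$, both $\phi_{vu}$ and $\phi'_{vu}$ are less than $\beta$. The last terms of (\ref{val1}) and (\ref{val2}) are nonnegative. Hence $\pi'_u\le\pi_u$ implies
\[
y'_v\le\rho_uy'_u,\qquad y_v\le\rho'_uy_u,\qquad y'_u<y_u.
\]
Lemma \ref{basic} and (\ref{range}) give $\rho'_u\le\min\{\beta,y'_u/\alpha\}$, which proves (a). Part (b) follows from $y'_v>1/n$ and $y'_v\ge\alpha/(d_v+1)$.
\end{proof}

The first condition is crude, but applies to every pair.

\begin{lemma}\label{crude}
If $d_u^2\ge64\alpha^{-2}\Lambda\Psi^2(d_v+1)$ in $G$, then $u$ wants $uv$.
\end{lemma}
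\begin{proof}
We have $d_u\ge2$, so passing to $G-uv$ at most halves $d_u$. It also at most doubles $\Psi$ and does not increase $d_v$. By Lemma \ref{basic}, the value of $\rho_uy_u$ in $G-uv$ is at most $(\Lambda/\alpha)(8\Psi/d_u)^2\le\alpha/(d_v+1)$. Now apply Lemma \ref{square}(b).
\end{proof}

The second has the sharp constant $m$ of (\ref{m}), but allows some exceptions.

\begin{lemma}\label{sharp}
Let $\varepsilon>0$, and suppose that all vertices outside a set $B$ have degree at least $s=(1+\varepsilon)m$. Then all but at most $|B|/(\varepsilon\beta)$ of the vertices outside $B$ want an edge to each of their non-neighbours.
\end{lemma}
\begin{proof}
Let $f_u=\alpha\sum_{i\in B}R_{ui}$, ignoring isolated members of $B$. By (\ref{row}),
\begin{equation}\label{split}
h_u\le\frac1s+f_u\quad\text{for all non-isolated }u,
\end{equation}
and $\sum_ud_uf_u\le|B|$. So at most $|B|/(\varepsilon\beta)$ vertices outside $B$ have $f_u>\varepsilon\beta/s$. Let $u$ be any other vertex outside $B$. Since $M\bm f\ge\bm0$, we have $\beta\bar f_u\le f_u$. Lemma \ref{basic} gives
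\[
\rho_uy_u\le\frac1\alpha\Big(\frac\beta s+f_u\Big)\cdot\Lambda\Big(\frac1s+f_u\Big)
\le\frac{\Lambda\beta(1+\varepsilon)^2}{\alpha s^2}=\frac1n,
\]
and Lemma \ref{square}(b) applies.
\end{proof}

The third says that slightly more than $m$ outsiders are too few to draw anyone away from a giant clique. Fix $\eta\in(0,1)$ with $\beta^3(1+\eta)^2<(1-\eta)^2$.

\begin{lemma}\label{permanent}
Let $\bm q$ be uniform and let $n$ be large. Suppose that $|B|\le(1+\eta)m$ and that all vertices outside $B$ have degree at least $(1-\eta)n$. Then every $u\notin B$ wants every pair $uv$.
\end{lemma}
\begin{proof}
We work in $G-uv$, where the degrees outside $B$ are at least $s=(1-\eta)n-1$. As in (\ref{split}), and by (\ref{green}),
\[
h_u\le\frac1s\Big(1+\frac{\alpha\beta|B|}{1-\beta\rho_u}\Big).
\]
Since $1-\beta\rho_u\ge\alpha$, this shows $h_u=O(n^{-1/2})$, and so $\rho_u=o(1)$ by Lemma \ref{basic}. Using the displayed bound again,
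\[
\rho_uy_u\le\frac{h_u^2}\alpha\le(1+o(1))\,\frac{\beta^3(1+\eta)^2}{(1-\eta)^2}\cdot\frac1n<\frac1n .
\]
Lemma \ref{square}(b) finishes the proof.
\end{proof}

\section{Evolution of the Network}\label{evolution}

A \emph{linking process} is a random sequence of graphs $G_0,G_1,\dots$ on $V$ of the following kind. At each step one of the $N=\binom n2$ pairs is drawn uniformly, independently of the past, and only this pair may change. If it is mutual, then it is an edge after the step. Otherwise it is made an edge or a non-edge in an arbitrary way, which may depend on the past.

The main example is the process of \cite{jwa}. There an edge is deleted if an endpoint gains by the deletion, and is added if one endpoint gains and the other does not lose. Processes with no deletions, or in which one endpoint can impose an edge, are also covered.

\subsection{Formation of the giant clique}

\begin{theorem}\label{dyn}
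Fix $\alpha\in(0,1)$ and $\varepsilon>0$, and let $\Lambda\le n/\ln^{11}n$. For every linking process, every $G_0$ and every $t\ge8n^2\ln n$, with probability $1-O(n^{-2})$ the graph $G_t$ has a clique on at least $n-(1+\varepsilon)m$ vertices. If $\bm q$ is uniform, then with probability $1-O(n^{-2})$ a single such clique is contained in all the graphs $G_t$ with $t\ge8n^2\ln n$.
\end{theorem}

The proof occupies the rest of this subsection. We take $n$ large and divide time into \emph{rounds} of $\tau=\lceil4N\ln n\rceil$ steps. Note that $4\tau\le8n^2\ln n$ and $(1-1/N)^\tau\le n^{-4}$. Since the initial graph is arbitrary, it is enough to prove the first statement for $t=4\tau$.

We use two standard drift estimates (compare \cite{doerr,hajek}). For an adapted process $X_t$, let $\Delta^+_t$ and $\Delta^-_t$ be the expectations, given the past, of the positive and negative parts of $X_{t+1}-X_t$.

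\begin{lemma}\label{drift}
Let $\sigma$ be a stopping time.
\begin{itemize}
\item[(i)] Suppose that $X_t\ge0$ always, and that $X_t\ge1$ and $\Delta_t^--\Delta_t^+\ge X_t/N$ whenever $t<\sigma$. Then $\Pr(\sigma>\tau)\le X_0n^{-4}$.
\item[(ii)] Suppose that $|X_{t+1}-X_t|\le1$, that $X_0\le x$, and that $\Delta_t^-\ge4\Delta_t^+$ whenever $t<\sigma$ and $X_t\ge x$. Then with probability $1-O(n^{-7})$ we have $X_t<x+10\ln n$ for all $t\le\min\{\sigma,4\tau\}$.
\end{itemize}
\end{lemma}
\begin{proof}
In (i), each step multiplies the expectation of $X_tI\{\sigma>t\}$ by at most $1-1/N$. For (ii), note that $e^z\le1+2z^+-z^-/2$ when $|z|\le1$. Hence $e^{X_t-x}+e\,(4\tau-t)$, stopped at $\min\{\sigma,4\tau\}$, is a nonnegative supermartingale. It starts at $O(n^3)$, so it reaches $n^{10}$ with probability $O(n^{-7})$.
\end{proof}

By conditioning, both parts can be applied from a stopping time onwards. We first show that one round makes $\Psi$ small. After that the degrees determine $\bm h$ up to a logarithmic factor, and Lemma \ref{crude} becomes effective.

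\begin{lemma}\label{psi}
There is a number $\Psi_0=\Theta(\log n)$ such that, with probability $1-O(n^{-3})$, we have $\Psi(G_t)\le\Psi_0$ for all $t\in[\tau,4\tau]$.
\end{lemma}
\begin{proof}
At a given time, put the isolated vertices in one class, and classify the others by the integer part of $\log_\beta y_v$. By (\ref{range}) there are at most $k$ classes, for a number $k=O(\log n)$ that does not depend on the graph. By Lemma \ref{square}, two non-neighbours in the same class form a mutual pair.

Let $X_t=\Psi(G_t)$. Even if every drawn edge is deleted,
\[
N\Delta_t^+\le\sum_{v:\,d_v\ge1}d_v\Big(\frac1{d_v}-\frac1{d_v+1}\Big)\le\Psi .
\]
A vertex $v$ in a class $S$ has at least $|S|-(d_v+1)$ non-neighbours in $S$. A new edge at $v$ lowers its term of $\Psi$ by at least $\frac12(d_v+1)^{-2}$. Using the Cauchy--Schwarz inequality twice,
\[
2N\Delta_t^-\ge\sum_S\sum_{v\in S}\frac{|S|}{(d_v+1)^2}-\Psi
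\ge\sum_S\Big(\sum_{v\in S}\frac1{d_v+1}\Big)^2-\Psi\ge\frac{\Psi^2}k-\Psi .
\]
Thus $N\Delta_t^-\ge4\Psi$ whenever $\Psi\ge9k$. Since $X_0\le n$, Lemma \ref{drift}(i) shows that $\Psi\le9k$ at some time $t\le\tau$, except with probability $n^{-3}$. From the first such time we apply Lemma \ref{drift}(ii), and take $\Psi_0=9k+10\ln n$.
\end{proof}

Put $Q=64\alpha^{-2}\Lambda\Psi_0^2$, $D_1=\lceil\sqrt{Qn}\,\rceil$ and $D_2=\lceil\sqrt{2QD_1}\,\rceil$. Then $D_1=\Theta(\sqrt{\Lambda n}\log n)$ and $D_2=\Theta(\Lambda^{3/4}n^{1/4}\log^{3/2}n)$, so the bound on $\Lambda$ gives
\[
\ln n=o(D_2),\qquad D_2\Psi_0=o(m),\qquad m=o(D_1),\qquad D_1\Psi_0=o(n).
\]
By Lemma \ref{crude} and the definition of $\Psi$, any graph with $\Psi\le\Psi_0$ has the following properties.
\begin{itemize}
\item[(A)] A vertex of degree at least $D_1$ wants every pair containing it.
\item[(B)] Two vertices with degrees in $[D_2,2D_1)$ form a mutual pair.
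\item[(C)] For each positive integer $s$, at most $s\Psi_0$ vertices have degree less than $s$.
\end{itemize}

For $t\ge\tau$, let $W_t$ be the set of vertices whose degree has been less than $2D_1$ throughout $[\tau,t]$. These sets decrease with $t$. Let $\sigma$ be the first time $t\ge\tau$ with $|W_t|\le(1+\varepsilon)m$. Let $B$ be the set of vertices of degree less than $2D_2$ at time $\tau$. We say that the process \emph{fails} at a time $t\in[\tau,4\tau]$ if one of the following holds:
\begin{itemize}
\item[(F1)] $\Psi(G_t)>\Psi_0$;
\item[(F2)] some vertex outside $W_t$ has degree less than $D_1$;
\item[(F3)] $t<\sigma$ and some vertex outside $B$ has degree less than $D_2$;
\item[(F4)] $t\in\{2\tau,4\tau\}$ and some pair was not drawn in the round ending at $t$.
\end{itemize}
Let $\zeta$ be the first time of failure, or $\infty$ if there is none. For $t\in[\tau,4\tau]$ with $t<\zeta$, property (C) gives $|B|=o(m)$ and $|W_t|=o(n)$.

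\begin{lemma}\label{fail}
$\Pr(\zeta\le4\tau)=O(n^{-2})$.
\end{lemma}
\begin{proof}
Lemma \ref{psi} deals with (F1), and (F4) has probability at most $2Nn^{-4}$.

For (F2), fix $v$ and start at the first time at which $v\notin W_t$. Before time $\zeta$ we have $d_v\ge D_1$. If also $d_v\le2D_1$, then by (A) and (C) the vertex $v$ forms mutual pairs with at least $n/2$ non-neighbours, while it has only $o(n)$ edges to lose. Apply Lemma \ref{drift}(ii) with $X_t=-d_v$, $x=-2D_1$ and stopping time $\zeta$. It shows that $v$ causes (F2) at time $\zeta$ with probability $O(n^{-7})$.

For (F3), fix $v\notin B$ and start at time $\tau$. Suppose that $t<\min\{\sigma,\zeta\}$ and $d_v\le2D_2$. By (B), $v$ forms a mutual pair with every other vertex of $W_t\setminus B$. At least $m/2$ of these are non-neighbours, while $d_v=o(m)$. Apply Lemma \ref{drift}(ii) with $X_t=-d_v$, $x=-2D_2$ and stopping time $\min\{\sigma,\zeta\}$. It shows that $v$ causes (F3) at time $\zeta$ with probability $O(n^{-7})$. A union bound over $v$ completes the proof.
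\end{proof}

The next lemma is the central step. If too many vertices stay behind, they first form a clique among themselves, and that clique is too large to refuse the giant.

\begin{lemma}\label{shrink}
$\Pr(\min\{\sigma,\zeta\}>3\tau)\le n^{-2}$.
\end{lemma}
\begin{proof}
Let $t\in[2\tau,3\tau]$ with $t<\min\{\sigma,\zeta\}$. By (B), every pair in $W_t\setminus B$ has been mutual throughout $[\tau,t]$, and it was drawn in the second round. So $W_t\setminus B$ is a clique. Hence every vertex outside $B$ has degree at least
\[
\min\{D_1,\ |W_t|-|B|-1\}\ge(1+\varepsilon/2)m .
\]
By Lemma \ref{sharp}, all but $O(|B|)=o(m)$ vertices want an edge to each of their non-neighbours. This includes at least half of $W_t$. Each vertex of $W_t$ has at least $n/2$ non-neighbours outside $W_t$, and these want every edge by (A).

Let $X_t=\sum_{v\in W_t}(2D_1-d_v)$, so that $1\le X_t\le2D_1|W_t|\le n^2$. A vertex leaves $W_t$ exactly when its term reaches zero. Therefore
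\[
N(\Delta_t^--\Delta_t^+)\ge\frac{n|W_t|}4-2D_1|W_t|\ge X_t .
\]
Now apply Lemma \ref{drift}(i) from time $2\tau$.
\end{proof}

By Lemmas \ref{fail} and \ref{shrink}, with probability $1-O(n^{-2})$ the process does not fail and $\sigma\le3\tau$. Then $K=V\setminus W_{3\tau}$ has at least $n-(1+\varepsilon)m$ vertices. They have degree at least $D_1$ throughout the fourth round, and every pair is drawn in that round. By (A), $K$ is a clique of $G_{4\tau}$.

Finally let $\bm q$ be uniform. We may assume that $\varepsilon\le\eta$. By Lemma \ref{permanent}, all pairs in $K$ are mutual in any graph in which $K$ is a clique. So no edge of $K$ is ever deleted, and Theorem \ref{dyn} is proved. \qed

\medskip
The order $n^2\log n$ cannot be improved. Take $\bm q$ uniform, start from the empty graph, and fix $\lfloor n/2\rfloor$ disjoint pairs. By Chebyshev's inequality, with high probability $\Theta(n^{4/5})$ of them are still undrawn after $\frac1{10}n^2\ln n$ steps. Every clique misses a vertex of each of these pairs.

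\subsection{Rare mistakes}

Consider a linking process whose decisions are a function of the current graph and the drawn pair. Following \cite{jwa}, let each decision be reversed independently with probability $\mu\in(0,1)$, and call a reversal a \emph{mistake}. The resulting Markov chain has a unique stationary distribution. A graph is \emph{stochastically stable} if its stationary probability has a positive limit as $\mu\to0$.

\begin{theorem}\label{noise}
Fix $\alpha\in(0,1)$, let $\bm q$ be uniform and let $n$ be sufficiently large. Then the complete graph is the only stochastically stable graph.
\end{theorem}
\begin{proof}
Form the complete directed graph on the recurrent classes of the chain without mistakes. Give the arc $(\mathcal C,\mathcal C')$ the weight $r(\mathcal C,\mathcal C')$, the least number of mistakes on a path from $\mathcal C$ to $\mathcal C'$. Consider all spanning trees directed towards a root, with all choices of root. Young's theorem \cite{young} states that the stationary distribution converges as $\mu\to0$, and that the limit is supported on the roots of the trees of minimum weight.

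By Theorem \ref{dyn}, every recurrent class $\mathcal C$ contains a graph with a clique on at least $n-(1+\eta)m$ vertices. By Lemma \ref{permanent}, such a clique is never broken without mistakes. So all graphs of $\mathcal C$ have the same maximum cliques. Let $\omega(\mathcal C)$ be their size, and let $K$ be one of them.

\emph{If $\omega(\mathcal C)<n$, then $r(\mathcal C,\mathcal C')\le D_1$ for some $\mathcal C'$ with $\omega(\mathcal C')>\omega(\mathcal C)$.}
By Lemma \ref{psi}, some graph of $\mathcal C$ has $\Psi\le\Psi_0$. Starting there, take $u\notin K$ and add the missing edges between $u$ and $K$ one by one. This only lowers $\Psi$, so by (A) no addition after the first $D_1$ is a mistake. The clique $K\cup\{u\}$ then survives while we move to a recurrent class without mistakes.

\emph{If $\omega(\mathcal C')<\omega(\mathcal C)$, then $r(\mathcal C,\mathcal C')>\eta n/2$.}
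As long as at most $\eta n/2$ edges are missing inside $K$, Lemma \ref{permanent} shows that all pairs in $K$ are mutual, so only a mistake can delete one. A path from $\mathcal C$ to $\mathcal C'$ with at most $\eta n/2$ mistakes therefore ends with at most that many edges missing inside $K$. They can be restored without mistakes, and hence without leaving $\mathcal C'$. This gives $\omega(\mathcal C')\ge\omega(\mathcal C)$.

Now suppose that a tree of minimum weight has a root $\mathcal C$ with $\omega(\mathcal C)<n$, and take $\mathcal C'$ from the first claim. The tree path from $\mathcal C'$ to $\mathcal C$ has an arc along which $\omega$ decreases. Replacing this arc by $(\mathcal C,\mathcal C')$ gives a tree rooted at the tail of the removed arc. It is lighter, because $D_1=o(n)$. This contradiction proves the theorem.
\end{proof}

\section{Equilibria in the Add-Delete Model}\label{equilibria}

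In this section we describe all saturated graphs, and then construct Nash equilibria showing that the description is tight.

\subsection{The structure of equilibria}

\begin{theorem}\label{static}
Fix $\alpha\in(0,1)$. Let $G$ be a saturated graph on $n\ge4$ vertices, for example a Nash equilibrium in the add-delete-model.
\begin{itemize}
\item[(i)] If $\Lambda\le n/\ln^{11}n$, then $G$ has a clique on at least $n-(1+o(1))m$ vertices.
\item[(ii)] The vertices of $G$ can be partitioned into $k\le\log_2\log_2n+O(1+\log\Lambda)$ cliques $K_0,\dots,K_{k-1}$. Every component has diameter less than $2k$.
\item[(iii)] If $\bm q$ is uniform, the partition can be chosen so that $|K_j|=O(n^{1/2^j})$, uniformly in $j$.
\end{itemize}
\end{theorem}
\begin{proof}
The constant sequence $G,G,\dots$ is a linking process, so (i) follows from Theorem \ref{dyn}.

By Lemma \ref{square}, $G$ has no isolated vertex. Put $x_v=\alpha/y_v$, which lies in $[\alpha/\Lambda,n)$. By Lemma \ref{square}(a), any two non-neighbours can be named $u,v$ so that
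\[
x_v\ge\max\{x_u/\beta,\ x_u^2\}.
\]
Let $n_j=n^{1/2^j}$, $J=\lceil\log_2\log_2n\rceil$ and $U_j=\{v:x_v\le n_j\}$. Then $U_0=V$, and $K_j=U_j\setminus U_{j+1}$ is a clique for $0\le j<J$. Since $n_J\le2$, classifying the vertices of $U_J$ by the integer part of $\log_\beta x_v$ splits $U_J$ into $O(1+\log\Lambda)$ cliques. A shortest path has at most two vertices in any clique. This proves (ii).

For uniform $\bm q$, equation (\ref{pr}) reads $\alpha\pi_v+\beta\sum_{i\in\Gamma(v)}(y_v-y_i)=\alpha$. Sum this over $v\in U_j$. The edges inside $U_j$ cancel and the edges leaving $U_j$ contribute positively, so $\sum_{v\in U_j}\pi_v\le|U_j|$. Each vertex of a clique $K\subseteq U_j$ has $\pi_v\ge(|K|-1)\alpha/n_j$. Hence
\[
|K|\le1+\sqrt{n_j|U_j|/\alpha}\ \le\ \frac{2n_j}\alpha+\frac{|U_j|}4 .
\]
As $U_J$ is a union of $O(1)$ cliques, the first inequality gives $|U_J|=O(1)$. For $j<J$ we take $K=K_j$ and use $n_{j+1}\le n_j/\sqrt2$ to get
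\[
\frac{|U_j|}{n_j}\le\frac4{3\sqrt2}\cdot\frac{|U_{j+1}|}{n_{j+1}}+\frac8{3\alpha}.
\]
Since $4<3\sqrt2$, these ratios are bounded, which proves (iii).
\end{proof}

The dependence on $\Lambda$ in (i) is sharp for saturated graphs. Take two disjoint cliques, one with $a=\lfloor(1-\varepsilon)m\rfloor$ vertices of weight $w_u=\Lambda$ and one with $n-a$ vertices of weight $w_v=1$. Let $u$ be in the first and $v$ in the second. Then $\phi_{vu}=0$ and $\rho_u=\beta/(\alpha(a-1)+\beta)$. The identity $\bm y-\bm y'=R(M'-M)\bm y'$ gives $y'_u\ge(1-o(1))\Lambda/a$ and $y'_v\le(1+o(1))/n+O(y'_u/n)$. Thus $y'_v<\rho_uy'_u$ for large $n$, and $u$ refuses the edge by (\ref{val1}).

\subsection{$\alpha$-sensitive equilibria}

\begin{theorem}\label{tight}
Fix $\alpha\in(0,1)$ and $\varepsilon\in(0,1)$, and let $\bm q$ be uniform. For every sufficiently large $n$, and for each of the following properties, there is a Nash equilibrium in the add-delete-model on $n$ vertices which has that property and has no clique on more than $n-(1-\varepsilon)m$ vertices.
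\begin{itemize}
\item[(i)] It is connected.
\item[(ii)] It has $\log_2\log_2n-O(1)$ pairwise non-adjacent vertices.
\item[(iii)] (Assuming $\alpha\le1/3$.) It is connected and has diameter $2\log_2\log_2n-O(1)$.
\end{itemize}
\end{theorem}

The graphs in (i) are connected and incomplete, so they are $\alpha$-sensitive equilibria of the kind asked for in \cite{aip}.

Fix $\lambda$ with $1<\lambda<1+\beta$. Let $b_0=n$ and $b_{i+1}=\lfloor\sqrt{\beta b_i/(\alpha\lambda)}\rfloor$. A \emph{tower} of height $k\ge2$ consists of disjoint cliques $A_1,\dots,A_k$ and, for some indices $j<k$, a \emph{connector} $c_j$. The neighbours of $c_j$ are the vertices of $A_j\cup A_{j+1}$, and there are no other edges. The size of $A_j$ is $a_j=b_{k-j}$ for $j<k$, and $a_k$ is chosen to give $n$ vertices in all.

We give the vertices of $A_j$ and the connector $c_{j-1}$ \emph{level} $j$. Each level is a clique, and the only edges between levels are those from $A_j$ to $c_j$.

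\begin{lemma}\label{tower}
Let $a_1$ exceed a constant depending only on $\alpha$ and $\lambda$. If the tower has at most one connector, or if $\alpha\le1/3$, then it is a Nash equilibrium in the add-delete-model.
\end{lemma}
\begin{proof}
In this proof asymptotic notation refers to $a_1\to\infty$, uniformly in $n$, $k$, the levels and the deviation. By construction,
\begin{equation}\label{sizes}
\frac{\beta}{\alpha a_i^2}=\frac{\lambda+o(1)}{a_{i+1}}\qquad(1\le i<k).
\end{equation}
Suppose that a player $x$ of level $j$ has a successful deviation in the tower $G$. It deletes the edges from $x$ to a set $F$, and possibly adds an edge $xz$.

\emph{Step 1: PageRank after a deviation.}
Call a graph a \emph{variant} if it arises from $G$ by some deviation of $x$ and has $d_x\ge a_j/2$. Call a vertex \emph{ordinary} if it is neither $x$ nor a connector. In a variant, put $\theta_v=\sum_i|\Gamma(v)\cap A_i|/a_i$. Then $\theta_v\le3$ for all $v$. An ordinary $v\in A_i$ has $\theta_v=1+o(1)$ and $d_v=(1+o(1))a_i$. Every vertex has at most three non-ordinary neighbours, and all degrees are at least $a_1/2$.

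Let $P=\max_v\pi_v$, and let $\delta$ be the maximum of $|\pi_v-1|$ over ordinary $v$. Equation (\ref{pr}) gives
\[
|\pi_v-\alpha-\beta\theta_v|\le\beta\theta_v\delta+o(1+P)\quad\text{for all }v.
\]
Hence $P=O(1+\delta)$, and then $\delta\le\beta\delta+o(1+\delta)$. So $\delta=o(1)$. Also $\sum_i\phi_{iu}\le\pi_u/\alpha=O(1)$ by (\ref{green}). With (\ref{phi}) we conclude that every variant satisfies
\begin{equation}\label{est}
\pi_v=\alpha+\beta\theta_v+o(1),\qquad\phi_{vu}=O(1/d_v)\quad(v\ne u).
\end{equation}

\emph{Step 2: few edges are deleted.}
Suppose that the deviation leaves $d_x<a_j/2$. Restore deleted edges until $d_x=\lceil a_j/2\rceil$. In this variant $\theta_x$ is smaller than in $G$ by at least $1/2-o(1)$, so $\pi_x$ is smaller by at least $\beta/2-o(1)$. Restoring an edge at $x$ lowers no potential $\phi_{ix}$, as one sees by coupling the two walks until that edge is used. By (\ref{green}) and (\ref{est}), the PageRank of $x$ after the deviation is thus at most $1+o(1)$ times her PageRank in the variant. This contradicts success.

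So the deviation yields a variant. Since $\pi_x$ increases, (\ref{est}) forces $|F\cap A_i|=o(a_i)$ for every $i$.

\emph{Step 3: values of single edges.}
Carry out the deletions one at a time, and then the addition. In all graphs along the way, a vertex of level $i$ has degree $(1+o(1))a_i$. Connectors have PageRank $1+\beta+o(1)$ and the other vertices have PageRank $1+o(1)$.

Let $u$ be in $A_i$ or be a connector attached to $A_i$, and put $s=\sum_{v\in A_i\setminus\{u\}}\phi_{vu}$. By (\ref{phi}) and (\ref{est}), every $v\in A_i\setminus\{u\}$ satisfies
\[
a_i\phi_{vu}=\beta\big(I\{v\in\Gamma(u)\}+s\big)+o(1).
\]
Averaging over $v$ gives $s=\beta(1+s)+o(1)$, that is, $s=\beta/\alpha+o(1)$. Hence
\begin{equation}\label{pot}
a_i\phi_{vu}\le\beta/\alpha+o(1),\quad\text{with equality if }v\in\Gamma(u).
\end{equation}
Thus $a_i\rho_u=\beta/\alpha+o(1)$ for $u\in A_i$, and $a_i\rho_u=2\beta/\alpha+o(1)$ for $u=c_{i-1}$.

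Now let $uv$ be an edge that is deleted or added at some step, with $u$ of level $i$. Its \emph{value} to $u$ is the PageRank of $u$ with the edge minus that without it, and is given by (\ref{val1}). If $v$ has level at most $i$, the value is $(\beta+o(1))y'_v>0$. If $v$ has a higher level, then $y'_v$ and $\phi_{vu}$ are $O(1/a_{i+1})$, and the value is $\beta(y'_v-\rho_uy'_u)+o(1/a_{i+1})$. By (\ref{sizes}) this equals $(g+o(1))/a_{i+1}$, where
\begin{equation}\label{table}
\begin{array}{ll}
g=\beta(1+\beta-\lambda)&\text{if }u\in A_i\text{ and }v=c_i,\\[2pt]
g\le-\beta(\lambda-1)&\text{if }u\in A_i\text{ and }v\ne c_i,\\[2pt]
g\le-\beta(1+\beta)(2\lambda-1)\quad&\text{if }u=c_{i-1}.
\end{array}
\end{equation}
So every deletion hurts $x$, and so does a new edge to a higher level. The deviation must therefore add an edge to a vertex $z$ of level $i<j$. By (\ref{table}), this last step costs $z$ at least a positive constant times $1/a_{i+1}$.

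\emph{Step 4: the deletions do not compensate $z$.}
Let $H$ be the graph after the deletions. We have $\bm y^H-\bm y^G=R^H(M^G-M^H)\bm y^G$, and $z$ has the same degree in $G$ and $H$. Using (\ref{update}) and (\ref{green}) and dropping the negative terms,
\[
\pi_z^H-\pi_z^G\le(1+o(1))\sum_{v\in F}\big(y^G_x\phi^H_{xz}+y^G_v\phi^H_{vz}\big).
\]
By (\ref{est}), a product belonging to a vertex of level $l$ is $O(1/a_l^2)$. By Step 2, those with $l\ge j$ add up to $o(1/a_j)$. Other products occur only if $x=c_{j-1}$ and $v\in A_{j-1}$, and they add up to $o(1/a_{j-1})$. So the sum is $o(1/a_{i+1})$, and $z$ loses, unless $x=c_i$.

In that case $z=c_{i-1}$, since $x$ is adjacent to all of $A_i$. There are then two connectors, so $\alpha\le1/3$ and $\beta(1+\beta)>1$. The edge $xz$ is worth $(\beta(1+\beta)+o(1))/a_i$ to $x$, while each edge to $A_i$ is worth $(\beta+o(1))/a_i$. Since $x$ gains and $1+\beta<2$, we have $|F\cap A_i|\le1$. By (\ref{pot}) and (\ref{sizes}), the deletions give $z$ at most $(\lambda+o(1))/a_{i+1}$. But $\lambda<\beta(1+\beta)(2\lambda-1)$, so $z$ loses by (\ref{table}). Hence no deviation succeeds.
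\end{proof}

\begin{proof}[Proof of Theorem \ref{tight}]
The largest clique of a tower has at most $n-a_{k-1}$ vertices. We have $a_{k-1}=\lfloor m/\sqrt\lambda\rfloor\ge(1-\varepsilon)m$ if $\lambda$ is close to $1$ and $n$ is large. For (i), take $k=2$ with one connector. Since $b_i=\Theta(n^{1/2^i})$ as long as $b_i$ exceeds a large constant, Lemma \ref{tower} also allows $k=\log_2\log_2n-O(1)$. With no connectors we obtain (ii). With all $k-1$ connectors the diameter is $2(k-1)$, which gives (iii).
\end{proof}

\section{Conclusion}

For fixed $\alpha$ and uniform $\bm q$, we have determined asymptotically how many players can stay outside the largest clique in an undirected PageRank game. We have also shown that random meetings produce such a clique from every initial graph. PageRank maximization alone therefore cannot explain a network of many small communities: there is room for only $\log_2\log_2n+O(1)$ of them, and one contains almost everybody.

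Several questions remain. Our dynamic results change one edge at a time, and we do not know whether they survive when a player may drop many edges in one step. We have not shown that the players outside the giant clique ever stop changing their edges. We do not know how many of them there typically are when the process starts from the empty graph. Finally, can connected equilibria have unbounded diameter when $\alpha$ is close to $1$?

\end{document}
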